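# ELIMINATION OF THE TOTAL EXAMINATION FOR POLYMODAL PSEUDOBOOLEAN FUNCTIONS WITH A GIVEN ATTRACTION RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a point of the Boolean cube *$r$-attracting* if a descending path leads to it from every point within Hamming distance $r$. We construct a deterministic algorithm which, given $r$, evaluates an arbitrary function at
$$O\big(2^n(12^{\log^*n}/r+1/\sqrt n)\big)$$
points, and these include all its $r$-attracting points. Hence $o(2^n)$ evaluations find the global minimum, whatever the number of local minima, if it is $r$-attracting for a known $r$ with $r/12^{\log^*n}\to\infty$. Conversely, a deterministic algorithm that finds every $r$-attracting global minimum needs $\Omega(2^n(1/r+1/\sqrt n))$ evaluations. For randomized algorithms we find the order of the complexity when $r\le\sqrt n$, and its exponent when $r$ is proportional to $n$. Only evaluations of the function are counted.

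**Key words:** pseudoboolean optimization, polymodal functions, cutting off algorithms, region of attraction, query complexity.

## 1. Introduction

Let $f$ be a real function on $B_2^n=\{0,1\}^n$, available only through its values. To *examine* a point is to compute $f$ there. Antamoshkin and Koshkin (1991) minimize a unimodal function by cutting the cube along levels, and examine $O(2^n\log n/\sqrt n)$ points. Their aim was to avoid the total examination in general. They left the polymodal case for further research and noted that some polymodal functions require all points to be examined. We show that a weak condition on the points near the global minimum is enough to avoid this.

A path of neighbouring points is *descending* if $f$ strictly decreases along it. A point $X$ is *$r$-attracting* if a descending path leads to $X$ from every point within distance $r$ of $X$. These paths may be exponentially long and may leave the ball. The condition holds, in particular, when the ball lies in the region of attraction of $X$ for some rule of local descent.

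For $1\le r\le n$ let $\mathcal F(n,r)$ be the class of functions with an $r$-attracting global minimum point $X^*$. Among functions with distinct values, $\mathcal F(n,1)$ contains all of them and $\mathcal F(n,n)$ contains exactly the unimodal ones. For $r=o(n)$, almost half of all points can be local minima.

Let $T(n,r)$ be the least worst-case number of examinations with which a deterministic algorithm finds a global minimum point on $\mathcal F(n,r)$. Let $R(n,r)$ be the same number for randomized algorithms with success probability at least $2/3$. Our main result is
$$c\,2^n\Big(\frac1r+\frac1{\sqrt n}\Big)\ \le\ T(n,r)\ \le\ C\,2^n\Big(\frac{12^{\log^*n}}r+\frac1{\sqrt n}\Big).\tag{1.1}$$
Here and below $c,C$ are positive absolute constants, and $\log^*n$ is the number of applications of $\log_2$ that bring $n$ down to at most $1$. The factor $12^{\log^*n}$ grows more slowly than any fixed iterate of the logarithm. For example, the radius $\log\log n$ already eliminates the total examination, and no bounded radius does.

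The closest earlier estimates concern finding *some* local minimum.

- Llewellyn, Tovey and Trick (1989) proved the deterministic bounds $\Omega(2^n/\sqrt n)$ and $O(2^n\log n/\sqrt n)$.
- Aldous (1983) showed that the randomized complexity is $2^{n/2+o(n)}$, already for unimodal functions. Zhang (2009) sharpened this to $\Theta(2^{n/2}\sqrt n)$.

Brânzei, Panageas and Paparas (2026) give a recent account. On a polymodal function these algorithms may stop at the wrong minimum. Starting a descent in every ball of radius $r$ does not solve the problem, since a single descent can visit a constant fraction of the cube. Antamoshkin and Semionkin (1991) treat polymodal functions under a local monotonicity assumption. We know of no earlier estimate of the form (1.1) for intermediate $r$.

Put $N=2^n$ and let $d$ be the Hamming distance, with $d(X,\emptyset)=\infty$. Write $O_k(X)$ for the $k$-th level of $X$, that is, the set of points at distance $k$ from it. Write $\Gamma_s(A)$ for the set of points within distance $s$ of $A$. Equal values of $f$ are ordered lexicographically. This destroys no descending path, so we treat all values as distinct.

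We need two facts about the cube. The first is the construction of Balogh, Mészáros and Wagner (2018), with a variable radius and double walls.

**Lemma 1.1.** *Let $\sqrt n\le a\le n/100$. Every $A\subseteq B_2^n$ can be divided into a set $S$ with $|S|\le C(a/n)|A|$ and parts of size at most $e^{-2a^2/n}N$ which are at distance at least $3$ from one another.*

*Proof.* Put $k=\lfloor n/2-a\rfloor$ and $m=\lfloor n/a\rfloor\le a$. By Hoeffding's inequality a ball of radius $k$ has at most $e^{-2a^2/n}N$ points. For $k-m<j\le k+2$,
$$\binom n{j-1}\Big/\binom nj=\frac j{n-j+1}\ge1-\frac{14a}n .$$
So each of the $m$ outer levels of the ball is at least a constant multiple, in size, of levels $k+1$ and $k+2$. Therefore
$$|O_{k+1}(X)\cup O_{k+2}(X)|\le C(a/n)|\Gamma_k(X)|.$$

Let $A\ne\emptyset$. Averaging over $X$ gives a point with $A\cap\Gamma_k(X)\neq\emptyset$ for which this inequality remains true after both sets are intersected with $A$. Make $A\cap\Gamma_k(X)$ a part, put the points of $A$ on the next two levels into $S$, and repeat with the rest of $A$. ∎

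The second fact comes from the isoperimetric inequality
$$|\Gamma_1(A)\setminus A|\ge c_0|A|\sqrt{\ln(N/|A|)/n}\qquad(0<|A|\le N/2),\tag{1.2}$$
where $0<c_0\le1$ is an absolute constant (Harper, 1966; Talagrand, 1993).

**Lemma 1.2.** *If $\sqrt n\le a\le n$ and $|A|\le e^{-2a^2/n}N$, then for every integer $s\ge0$*
$$|\Gamma_s(A)|\ge|A|\exp\min\{a^2/n,\ c_0as/(2n)\}.$$

*Proof.* Suppose that $|\Gamma_s(A)|<e^{a^2/n}|A|$. Then each $\Gamma_j(A)$ with $j\le s$ has at most $e^{-a^2/n}N$ points. By (1.2), each of the $s$ steps multiplies the size by at least $1+c_0a/n\ge e^{c_0a/(2n)}$. ∎

## 2. The cutting off algorithm

Suppose that no descending path leads from a point $Y$ to any of the remaining candidates. Then no candidate within distance $r$ of $Y$ is $r$-attracting. To profit from this, we must separate the excluded region from the rest by a wall of examined points. A wall around each ball would cost too much, so we wait until the excluded region contains a set with a small boundary. The first two lemmas show that this waiting is cheap.

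Lemma 2.1 adapts the recursion on a binary tree used for the interior point problem in differential privacy (Bun et al., 2015; Kaplan et al., 2020). The closest version, for nearby distribution functions, is that of Cohen et al. (2023). Define
$$\Lambda(L)=6\quad(L\le3),\qquad \Lambda(L)=12\,\Lambda(\lceil\log_2L\rceil+1)+36\quad(L\ge4).$$
This function is nondecreasing, and $\Lambda(L)=O(12^{\log^*L})$. Write $\langle u\rangle=\min\{1,\max\{0,u\}\}$.

**Lemma 2.1.** *Let every vertex $x$ of an $m$-vertex graph carry a sequence*
$$0=h_x(0)\le h_x(1)\le\dots\le h_x(L)=1,$$
*and let $|h_x(t)-h_y(t)|\le\varepsilon$ for all $t$ and all adjacent $x,y$. Then one can delete at most $\Lambda(L)\varepsilon m$ vertices so that each remaining component has an index $t\in\{1,\dots,L\}$ with*
$$h_x(t)>0,\qquad h_x(t-1)<1\quad\text{for all its vertices }x.\tag{2.1}$$

*Proof.* We may assume $\varepsilon\le1/6$, since otherwise all vertices may be deleted.

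We use the following operation. Suppose that a function $g$ changes by at most $\varepsilon$ along each edge, and delete the vertices with $\alpha<g\le\alpha+\varepsilon$. On each remaining component the inequality $g>\alpha$ then holds everywhere or nowhere. If $\alpha$ is uniform in $(0,b)$, a vertex is deleted with probability at most $\varepsilon/b$.

For $L\le3$, apply this operation to the functions $x\mapsto h_x(t)$, $0<t<L$, with one uniform $\alpha\in(0,1)$. For some $\alpha$ at most $2\varepsilon m$ vertices are deleted. The least $t$ with $h_x(t)>\alpha$ is constant on each component and satisfies (2.1).

Let $L\ge4$ and use induction. Put $M=\lceil\log_2L\rceil$ and extend the sequences by ones up to the index $2^M$. The increments $h_x(t)-h_x(t-1)$ define a probability measure $\nu_x$ on $\{1,\dots,2^M\}$. The mass of any interval changes by at most $2\varepsilon$ along an edge.

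For $0\le l\le M$, let $p_x(l)$ be the largest mass of the $2^l$ dyadic intervals of depth $l$. Put $p_x(M+1)=0$. The sequences $\langle5-6p_x(l)\rangle$ satisfy the hypotheses with $M+1<L$ in place of $L$ and $12\varepsilon$ in place of $\varepsilon$. After at most $12\Lambda(M+1)\varepsilon m$ deletions, each component $K$ therefore has an index $l$ with
$$p_x(l-1)>2/3,\qquad p_x(l)<5/6\qquad(x\in K).$$
An interval of mass above $2/3$ at $x$ has mass above $1/3$ at each neighbour of $x$. Thus the heaviest interval of depth $l-1$ is the same throughout $K$. If $l=M+1$, this interval is a single index, and that index satisfies (2.1).

Otherwise let its halves be $(u_1,u_2]$ and $(u_2,u_3]$. The sequence $0,h_x(u_1),h_x(u_2),h_x(u_3),1$ has all its increments below $5/6$. Hence at each $x\in K$ one of the three functions
$$g_i(x)=\min\{h_x(u_i),\,1-h_x(u_i)\}$$
is at least $1/12$. Apply the operation to these functions with $\alpha$ uniform in $(0,1/12)$. For some $\alpha$ at most $36\varepsilon|K|$ vertices are deleted. On each remaining component some $g_i$ is positive everywhere, and $t=u_i$ satisfies (2.1). ∎

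We now describe how walls are built. The rule is a weighted relative of expander pruning (Saranurak and Wang, 2019). Fix powers of two $\lambda\le\rho\le n$ with $\lambda\ge96\Lambda(nN+1)$.

A *cell* is a set $Q$ of unexamined points which shrinks with time. It starts as a set $Q_0$ carrying the function $\varphi\equiv\rho$. To *press* a point $X\in Q$ means to do the following.

**(a)** For all $Y\in Q_0$ simultaneously, replace $\varphi(Y)$ by
$$\min\{\varphi(Y),\ \varphi(X)-1+d(X,Y)\}.$$
If now $\varphi(X)<\lambda$, examine $X$ and delete it from $Q$.

**(b)** For $A\subseteq Q$, call $W(A)=(Q\cap\Gamma_2(A))\setminus A$ the *wall* of $A$. While there is a nonempty $A\subseteq Q$ with
$$\varphi<\rho\ \text{ on }A,\qquad |W(A)|\le\sum_{Y\in A}\frac\lambda{\varphi(Y)},\tag{2.2}$$
examine $W(A)$ and delete $A\cup W(A)$ from $Q$. We say that $A$ is *cut off*.

The following properties are immediate.

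- Always $|\varphi(Y)-\varphi(Y')|\le d(Y,Y')$, and a press lowers each value by at most one.
- After step (a) we have $\varphi\ge\lambda$ on $Q$.
- A cell admits at most $\rho|Q_0|\le nN$ presses.
- If $\varphi(Y)<\rho$, then $Y$ is within distance $\rho-1$ of a point that has been pressed in this cell.

**Lemma 2.2.** *Any sequence of presses in a cell examines at most $5\lambda|Q_0|/\rho$ points.*

*Proof.* Let there be $L$ presses, and let $Q_t,\varphi_t$ be the state after press $t$. No subset of $Q_t$ satisfies (2.2). Put
$$F_j=\{X:\ X\in Q_t\text{ and }\varphi_t(X)\le j\text{ for some }0\le t\le L\}.$$
We claim that
$$|F_j|\le|F_{2j}|/4\qquad(\lambda\le j\le\rho/2).\tag{2.3}$$

Join two points of $F_{2j}$ if their distance is at most $4$. Set
$$h_X(t)=\Big\langle\frac{2j-2-\varphi_t(X)}{j-2}\Big\rangle\quad(0\le t\le L),\qquad h_X(L+1)=1,\qquad Q_{L+1}=\emptyset .$$
Lemma 2.1 applies with $\varepsilon=8/j$. It deletes a set $S$ with
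$$|S|\le\frac{8\Lambda(nN+1)}j|F_{2j}|\le\frac{\lambda}{12j}|F_{2j}| .$$

Take a remaining component $K$ with its index $t$, and put $A_K=K\cap Q_t$. By (2.1) we have $\varphi_{t-1}>j$ on $K$. So a point of $K\cap F_j$ belongs to $Q_{t'}$ for some $t'\ge t$, and hence to $A_K$. Thus
$$F_j\subseteq S\cup\bigcup_KA_K .$$

Suppose that $A_K\ne\emptyset$. Then $t\le L$, and (2.1) gives $\varphi_t<2j-2<\rho$ on $A_K$. Since (2.2) fails, the wall $W_K$ of $A_K$ in $Q_t$ satisfies
$$|W_K|>\lambda|A_K|/(2j).$$
The points of $W_K$ lie in $Q_t$ and have $\varphi_t<2j$, so they belong to $F_{2j}$. They are joined to $K$ but are not in $K$, so $W_K\subseteq S$. Different components are at distance at least $5$, so the sets $W_K$ are disjoint. Consequently
$$|F_j|\le\Big(1+\frac{2j}\lambda\Big)|S|\le\frac{3j}{\lambda}\cdot\frac{\lambda}{12j}|F_{2j}|,$$
which is (2.3). It follows that $|F_j|\le(j/\rho)^2|Q_0|$ for $j=\lambda,2\lambda,4\lambda,\dots,\rho$.

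Every point examined in (a) lies in $F_\lambda$, so there are at most $\lambda|Q_0|/\rho$ of them. A point cut off while $j\le\varphi<2j$ had $\varphi\le2j$ before that press, so it lies in $F_{2j}$. By (2.2) the total size of the walls is at most
$$\sum_{j=\lambda,2\lambda,4\lambda,\dots,\rho/2}\frac\lambda j\Big(\frac{2j}\rho\Big)^2|Q_0|\le\frac{4\lambda}\rho|Q_0| .\qquad∎$$

We can now state the algorithm. Let $\lambda$ be the least power of two with $\lambda\ge96\Lambda(nN+1)$, so that $\lambda=O(12^{\log^*n})$. Put
$$q=\min\{r,\sqrt n\},\qquad I=\lceil\ln q\rceil,\qquad a_i=\frac{32\,i\,n}{c_0q}.$$
If $r<4\lambda$ or $a_I>n/100$, we examine all points. The second condition forces $q$ to be bounded, so in both cases the upper bound in (1.1) holds. Otherwise let $\rho$ be the largest power of two not exceeding $r/4$. Then $\rho\ge\lambda$ and $\rho>r/8$.

Each point is *examined*, *discarded* or *open*. The open points are divided into cells, and each cell has a *rank*. An examined point with an open neighbour is *active*.

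To *pass a set to rank $i\le I$*, apply Lemma 1.1 to it with $a=a_i$, examine $S$, and make each part a new cell of rank $i$. To pass a set to rank $I+1$, examine all its points.

**Algorithm 1**

1. Put $D=\emptyset$ and pass $B_2^n$ to rank $1$.

2. If no point is open, go to item 5. Otherwise let $Z$ be the active point with the least value. Add to $D$ all examined points with values below $f(Z)$.

3. Choose an open neighbour of $Z$ and press it in its cell. Let $i$ be the rank of this cell.

4. For each set $A$ cut off in item 3, choose an integer $j\in[r/2,r]$ for which the layer $\{Y\in A:d(Y,D)=j+1\}$ is smallest. Examine this layer, discard the points of $A$ with $d(Y,D)\le j$, and pass the rest of $A$ to rank $i+1$. Then return to item 2.

5. Output the examined point with the least value and stop.

The set $D$ consists of points that are known not to descend to any open point. A set may be cut off before this is known for the points $Z$ that caused the cut. For that reason item 4 discards only the part near $D$ and divides the rest into smaller cells. Smaller cells need more walls, but Lemma 2.4 shows that few points reach the high ranks.

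Between iterations two properties hold:
$$\begin{gathered}\text{different cells are at distance at least }3,\\ \text{no open point has a discarded neighbour.}\end{gathered}\tag{2.4}$$
Indeed, a set $A$ that is cut off is at distance at least $3$ from all other open points. Inside $A$, the examined layer separates the discarded points from the rest, and Lemma 1.1 separates the new cells.

Item 1 examines at least one point, and the cube is connected. So by (2.4) an active point exists as long as an open point does. There are finitely many cells, each with finitely many presses, and therefore the algorithm stops.

**Lemma 2.3.** *Algorithm 1 examines every $r$-attracting point.*

*Proof.* Suppose that an $r$-attracting point $X$ is discarded. Then some $Y$ with $d(X,Y)\le r$ entered $D$ while $X$ was open. Consider that moment, and take a descending path from $Y$ to $X$.

Let $Y'$ be the last point of this path that is not open. It has an open neighbour, so by (2.4) it is examined and hence active. Therefore $f(Y)\ge f(Y')\ge f(Z)$, contrary to item 2.

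Thus $X$ is never discarded. Since no point is open at the end, $X$ is examined. ∎

**Lemma 2.4.** *Let $V_i$ be the total number of points passed to rank $i$. Then $V_{i+1}\le e^{-i}N$ for $0\le i\le I$.*

*Proof.* The case $i=0$ is clear. Fix $i\ge1$, and let $Z_t$ be the point chosen in item 2 of iteration $t$.

We group iterations into *episodes*. An episode starts at the first iteration $u$ which presses a cell of rank $i$ and lies in no earlier episode. It continues as long as $f(Z_t)\le f(Z_u)$. Every press of rank $i$ belongs to an episode.

Let $Q$ be the cell pressed at iteration $u$, as it was before that press. We show by induction that every cell pressed in the episode is a subset of $Q$. Let $X$ be the point pressed at a later iteration $t$ of the episode. It was also open at the start of iteration $u$.

- If $Z_t=Z_u$, then $X$ is within distance $2$ of the point pressed at iteration $u$. So $X\in Q$ by (2.4).
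- If $f(Z_t)<f(Z_u)$, then $Z_t$ was not yet examined at the start of iteration $u$, since it would have been active. It was therefore examined during the episode. An iteration examines only points of the pressed cell, so $Z_t\in Q$ by the induction hypothesis. Again $X\in Q$ by (2.4).

Cells only shrink and split, so the whole cell of $X$ lies in $Q$.

Let $J$ be the set of points passed from rank $i$ to rank $i+1$ during the episode. We have $|J|\le|Q|\le e^{-2a_i^2/n}N$. Put $s=\lfloor r/8\rfloor\ge r/16$. Then $a_i^2/n\ge i$ and $c_0a_is/(2n)\ge i$, so Lemma 1.2 gives
$$|\Gamma_s(J)|\ge e^i|J|.\tag{2.5}$$

Now take $Y\in J$, and let $Y'$ belong to the corresponding set of a later episode. When $Y$ was cut off, $\varphi(Y)<\rho$. Hence $d(Y,Z_t)\le\rho$ for some iteration $t$ of the same or an earlier episode.

The first iteration after the episode containing $t$ chooses a point with value above $f(Z_t)$. Its item 2 therefore puts $Z_t$ into $D$. This happens before $Y'$ is passed on, so item 4 gives $d(Y',Z_t)>r/2$. Thus
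$$d(Y,Y')>r/2-\rho\ge2s .$$
The sets $\Gamma_s(J)$ of different episodes are therefore disjoint. Summing (2.5) over the episodes gives $e^iV_{i+1}\le N$. ∎

**Theorem 2.1.** *For every $1\le r\le n$ and every function $f$ on $B_2^n$, Algorithm 1 examines at most*
$$C\,2^n\Big(\frac{12^{\log^*n}}r+\frac1{\sqrt n}\Big)$$
*points, including all $r$-attracting points of $f$. In particular, it finds a global minimum point of every $f\in\mathcal F(n,r)$.*

*Proof.* In view of Lemma 2.3, only the count remains. At a rank $i\le I$ there are three costs.

- Creating the cells costs at most $C(a_i/n)V_i=O(iV_i/q)$, by Lemma 1.1.
- The presses cost at most $5\lambda V_i/\rho\le40\lambda V_i/r$, by Lemma 2.2.
- The layers in item 4 cost at most $2V_i/r$, because each is the smallest of at least $r/2$ disjoint layers.

Rank $I+1$ costs $V_{I+1}\le N/q$. By Lemma 2.4 the total is at most
$$\frac Nq+CN\sum_{i\ge1}e^{1-i}\Big(\frac iq+\frac\lambda r\Big)=O\Big(\frac Nq+\frac{\lambda N}r\Big).\qquad∎$$

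**Corollary 2.1.** *If $r=r(n)$ and $r/12^{\log^*n}\to\infty$, then*
$$\lim_{n\to\infty}\frac{|B_2^n|}{T(n,r)}=\infty .$$

## 3. The lower estimates

We use two classical constructions.

- There is a Hamiltonian path $X_1,\dots,X_N$ of the cube in which every point with $k$ ones precedes every point with at least $k+2$ ones (Savage and Winkler, 1995).
- The cube splits into $\binom n{\lfloor n/2\rfloor}$ chains, in each of which a point is obtained from the preceding one by changing a zero to a one. For $k\le n/2$, exactly $\binom nk$ of these chains have at least $n-2k+1$ points (de Bruijn et al., 1951).

**Theorem 3.1.** *The following estimates hold:*
$$R(n,r)\ge\tfrac13\binom n{\lfloor(n-r)/2\rfloor-1}\qquad(r\le n-2),\tag{3.1}$$
$$R(n,r)\ge c\,2^n/r\qquad(r\le\sqrt n),\tag{3.2}$$
$$T(n,r)\ge c\,2^n(1/r+1/\sqrt n)\qquad(r\le n).\tag{3.3}$$

*Proof.* Put $g(X_i)=i$. This function is unimodal, with minimum point $X_1$. For a chain $P=(Y_0,\dots,Y_{r+2})$, define $g_P(Y_k)=-k$, and let $g_P=g$ elsewhere. Its minimum point is $Y_{r+2}\ne X_1$.

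A point within distance $r$ of $Y_{r+2}$ has at least two more ones than $Y_0$, so it comes after $Y_0$ on the Hamiltonian path. From such a point, go backwards along that path until $P$ is first met, and then follow $P$. This route is descending for $g_P$. Hence $g_P\in\mathcal F(n,r)$.

A correct algorithm outputs $X_1$ with probability at least $2/3$ on $g$ and at most $1/3$ on $g_P$. So on $g$ it examines a point of $P$ with probability at least $1/3$. If there are $b$ disjoint chains of $r+3$ points, then $R(n,r)\ge b/3$. The chain decomposition gives
$$b\ge\binom n{\lfloor(n-r)/2\rfloor-1},\qquad b\ge\frac N{r+3}-\binom n{\lfloor n/2\rfloor}\ge\frac N{r+3}-\frac N{\sqrt n}.$$
The first bound proves (3.1). The second proves (3.2) when $r+3\le\sqrt n/2$. For the remaining $r\le\sqrt n$, the first bound is of order $N/\sqrt n$ by Stirling's formula, which again gives (3.2). Bounded $n$ only affects the constant.

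Since $T\ge R$, for (3.3) it remains to show that $T(n,r)\ge cN/\sqrt n$. We recall the adversary of Llewellyn, Tovey and Trick (1989), in a form that produces a unimodal function.

The adversary keeps a connected set $K$ of points without values, initially the whole cube. At the $i$-th query of a point $Z$ lying in $K$, it sets $f(Z)=-i$ and retains a largest component of $K\setminus\{Z\}$. Each other component receives distinct values in $(-i,-i+1)$, increasing with the distance from $Z$ through that component.

At any time, any $X\in K$ can be made the only local minimum. It suffices to give $K$ values below all previous ones, increasing with the distance from $X$ inside $K$. So the algorithm cannot stop while $|K|\ge2$.

When first $|K|\le N/2$, the set $S$ of the points $Z$ queried so far leaves only components of size at most $N/2$. Either $|S|>N/2$, or some union $A$ of these components has $N/4\le|A|\le N/2$. In the second case $\Gamma_1(A)\setminus A\subseteq S$, and (1.2) gives $|S|\ge cN/\sqrt n$. ∎

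**Corollary 3.1.** *For bounded $r$, a constant fraction of the cube must be examined. For $12^{\log^*n}\sqrt n\le r\le n$ we have $T(n,r)=\Theta(2^n/\sqrt n)$, so in this range the polymodal problem has the same order of complexity as the unimodal one.*

## 4. Comparison with randomized algorithms

**Theorem 4.1.** *For $r\le\sqrt n$ we have $R(n,r)=\Theta(2^n/r)$. For fixed $0<\beta<1$,*
$$R(n,\lfloor\beta n\rfloor)=2^{\,n\max\{1/2,\ H((1-\beta)/2)\}+o(n)},$$
*where $H$ is the binary entropy.*

*Proof.* The lower estimates follow from (3.1), (3.2) and the bound $2^{n/2-o(n)}$ of Aldous (1983) for unimodal functions.

*The first upper estimate* uses the starting rule of Rinnooy Kan and Timmer (1987). We may assume $r\ge32$. Put $m=\lfloor r/4\rfloor$ and sample each point independently with probability $3/m$. Give up if the sample exceeds $30N/m$ points, which has probability at most $1/10$. Otherwise examine the sample.

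Call a sampled point a *leader* if it is the lowest sampled point within distance $2m$ of itself. From each leader, search through the points reachable by descending paths, stopping after $m$ of them. Leaders are more than $2m$ apart, so there are at most $N/\binom n3$ of them. The searches cost at most $mnN/\binom n3=O(N/r)$.

Let $E$ consist of the $m$ lowest points of $\Gamma_r(X^*)$. With probability at least $1-e^{-3}$, the lowest sampled point $Y$ of this ball lies in $E$. Then every descending path from $Y$ meets the ball only in $E$.

The path from $Y$ to $X^*$ has at most $m$ points, since otherwise its last $m+1$ points would lie in $E$. Hence $\Gamma_{2m}(Y)\subseteq\Gamma_r(X^*)$, and $Y$ is a leader. Every descending path from $Y$ also has at most $m$ points, since otherwise its first $m+1$ points would lie in $E$. So all points reachable from $Y$ lie in $E$, and the search from $Y$ finds $X^*$.

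*For the second upper estimate* put $k=\lfloor(n-r)/2\rfloor$ and
$$m=\max\Big\{\sum_{j\le k}\binom nj,\ \lceil\sqrt N\rceil\Big\}.$$
We show that $O(nm)$ examinations suffice. We may assume $p=2nm/N<1$. Sample each point with probability $p$, and give up unless the sample has between $m$ and $4nm$ points.

For each point that starts a descending path with $2m$ points, fix one such path in advance. We have $pm\ge2n$. So with probability $1-o(1)$ we do not give up, and each fixed path has a sampled point in one of the positions $2,\dots,m+1$. At least $m$ points are reachable from that sampled point.

Run depth-first search along descending edges, taking the sampled points as roots in increasing order of value. Stop when the search has finished $m$ points. No root that is used starts a descending path with $2m$ points, because a lower root would already have stopped the search. Thus at most $3m$ points are visited, at a cost of $O(nm)$.

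The finished set $A$ is closed under descent. So either $X^*\in A$ or $X^*\notin\Gamma_r(A)$. By Harper's theorem (1966), a set at least as large as a ball of radius $k$ has an $r$-neighbourhood at least as large as a ball of radius $k+r$. Since $n-k-r-1\le k$, at most $m$ points lie outside $\Gamma_r(A)$. We examine them all. ∎

## Conclusions

The total examination can be eliminated for polymodal functions without restricting the number of local minima or the length of descents. It suffices that the global minimum have a known attraction radius growing faster than $12^{\log^*n}$. For every $r$, the deterministic complexity equals $2^n/\min\{r,\sqrt n\}$ up to a factor $O(12^{\log^*n})$. Randomization gains at most this factor when $r\le\sqrt n$, and gains exponentially when $r$ is proportional to $n$.

Two limitations remain. First, the estimates are asymptotic and count only values of $f$; the auxiliary work of Algorithm 1 is not claimed to be below $2^n$. Second, we have not removed the factor $12^{\log^*n}$, which enters only through Lemma 2.1. Whether every unbounded radius suffices for a deterministic algorithm is therefore open.

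## REFERENCES

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, **11**(2), 403–413.

Antamoshkin, A., and Y. Koshkin (1991). The cutting off algorithms for pseudoboolean optimization. *Informatica*, **2**(4), 539–551.

Antamoshkin, A., and E. Semionkin (1991). Optimization of polymodal locally monotone pseudoboolean functions. *Informatica*, **2**(3), 331–351.

Balogh, J., T. Mészáros and A. Z. Wagner (2018). Two results about the hypercube. arXiv:1710.08509.

Brânzei, S., I. Panageas and D. Paparas (2026). The query complexity of local search in rounds on general graphs. arXiv:2601.13266.

de Bruijn, N. G., C. van Ebbenhorst Tengbergen and D. Kruyswijk (1951). On the set of divisors of a number. *Nieuw Arch. Wiskunde*, **23**, 191–193.

Bun, M., K. Nissim, U. Stemmer and S. Vadhan (2015). Differentially private release and learning of threshold functions. In *Proc. FOCS*. arXiv:1504.07553.

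Cohen, E., X. Lyu, J. Nelson, T. Sarlós and U. Stemmer (2023). Õptimal differentially private learning of thresholds and quasi-concave optimization. In *Proc. STOC*. arXiv:2211.06387.

Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, **1**, 385–393.

Kaplan, H., K. Ligett, Y. Mansour, M. Naor and U. Stemmer (2020). Privately learning thresholds: closing the exponential gap. In *Proc. COLT*. arXiv:1911.10137.

Llewellyn, D. C., C. Tovey and M. Trick (1989). Local optimization on graphs. *Discrete Appl. Math.*, **23**, 157–178.

Rinnooy Kan, A. H. G., and G. T. Timmer (1987). Stochastic global optimization methods. Part II: Multi level methods. *Math. Programming*, **39**, 57–78.

Saranurak, T., and D. Wang (2019). Expander decomposition and pruning: faster, stronger, and simpler. In *Proc. SODA*. pp. 2616–2635.

Savage, C. D., and P. Winkler (1995). Monotone Gray codes and the middle levels problem. *J. Combin. Theory Ser. A*, **70**, 230–248.

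Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, **3**, 295–314.

Zhang, S. (2009). Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, **39**(3), 948–977.
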